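\documentclass[english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\check{\mathbb{E}}_{\tau}}
\newcommand{\Vp}{\check{\mathbb{V}}_{\tau}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}_{\tau}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ts}{\theta^{\star}}

\begin{document}

\title{A Short Proof of the Bias Expansions for Derivative-Free Estimators
of the Score Vector and Observed Information Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
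\maketitle

\begin{abstract}
Doucet, Jacob and Rubenthaler \cite{DJR} showed that the gradient and Hessian
of a log-likelihood can be recovered from the posterior mean and covariance
under a normal prior of small scale $\tau$, and stated expansions of both
errors up to $\cO(\tau^{4})$. We give a short proof of these expansions. By
Tweedie's formula, the two estimators are derivatives of the logarithm of a
smoothed likelihood. One pointwise inequality then lets us replace the
likelihood by its Taylor polynomial, for which the smoothing is explicit. The
argument uses neither integration by parts nor truncation, and needs
smoothness only near the point of interest. The two leading error terms are
the gradient and the Hessian of a single scalar function. This confirms the
coefficient stated for the score and corrects the one stated for the observed
information matrix, which already fails for a normal likelihood.
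\end{abstract}

\section{Introduction}

Let $\cL$ be the likelihood of a model indexed by $\theta\in\R^{d}$, and let
$\ell=\log\cL$. Optimization and sampling algorithms often call for the score
vector $\nabla\ell(\ts)$ and the observed information matrix
$-\nabla^{2}\ell(\ts)$ at some point $\ts$. When the model is available only
through a simulator, neither can be obtained by direct differentiation.

Ionides et al.\ \cite{IBK,IBAK} observed that, if the parameter is given an
artificial prior concentrated near $\ts$, then the rescaled displacement of
the posterior mean approximates the score. Doucet, Jacob and Rubenthaler
\cite{DJR} added an estimator of the Hessian, built from the posterior
covariance. For the prior $\mathcal{N}(\ts,\tau^{2}\Sigma)$, their main result
\cite[Theorem 1]{DJR} expresses the error of each of these \emph{shift
estimators} as an explicit multiple of $\tau^{2}$ plus $\cO(\tau^{4})$.

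Their proof first uses Stein's lemma repeatedly, to turn the posterior moments
into posterior expectations of $\nabla_{i}\ell$,
$\nabla_{i}\ell\,\nabla_{j}\ell$ and $\nabla_{ij}^{2}\ell$. It then expands
prior expectations of a general test function by cutting the integral at a
ball, divides two such expansions, and applies the outcome to each of the
three families. All these functions must therefore be integrable. For the
Hessian, the written argument stops at an error $\cO(\tau^{2})$, and the
coefficient of $\tau^{2}$ is not derived.

This note makes two contributions. First, in Section \ref{sec:main} we obtain
both expansions, under weaker assumptions, from one Taylor expansion of one
function, the likelihood itself. Inside integrals, only the normal density is
ever differentiated. Second, we show in Section \ref{sec:coefficient} that the
coefficient printed in \cite{DJR} for the Hessian contains two extra terms, and
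that the statement is false unless they are deleted. This deletion is the only
change we make to the conclusion of the theorem.

Lemma \ref{lem:tweedie} is derived in the text, and the appendix contains the
two remaining proofs. None of them relies on a cited result.

\section{Bias expansions of the shift estimators}\label{sec:main}

\subsection{Notation}

We write $\nabla^{r}f$ for the array of partial derivatives of order $r$ of
$f$, with $\nabla^{0}f=f$, and use subscripts for its entries. The Euclidean
norm of any array is $\|\cdot\|$. The density of
$\mathcal{N}(0,\tau^{2}\Sigma)$ is $p_{\tau}$, and
\[
(f*p_{\tau})(x)=\int f(\theta)\,p_{\tau}(x-\theta)\,d\theta .
\]
The letter $C$ stands for a finite constant that may change from one
occurrence to the next and never depends on $\tau$, $\theta$ or $x$. The symbol
$\cO$ refers to the limit $\tau\to0$. Results are stated for a general $\ts$;
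in their derivations we translate the parameter so that $\ts=0$.

\subsection{Tweedie's formula and derivatives of the smoothed log-likelihood}

Our first two assumptions ensure that the posterior is well defined.
\begin{itemize}
\item \textbf{H1}. The prior is $\Theta\sim\mathcal{N}(\ts,\tau^{2}\Sigma)$,
for a fixed positive definite $\Sigma$ and $\tau>0$. Prior expectation is
written $\E_{\tau}$. Posterior expectation and covariance, for the likelihood
$\cL$, are written $\Ep$ and $\Vp$.
\item \textbf{H2}. The function $\cL:\R^{d}\to[0,\infty)$ is measurable, and
$0<\E_{\tau_{0}}[\cL(\Theta)]<\infty$ for some $\tau_{0}>0$.
\end{itemize}
Throughout, $\tau\le\tau_{0}/2$. The shift estimators are
\[
S_{\tau}^{(1)}(\ts)=\tau^{-2}\Sigma^{-1}\,\Ep[\Theta-\ts],\qquad
S_{\tau}^{(2)}(\ts)=\tau^{-4}\Sigma^{-1}
\left(\Vp[\Theta]-\tau^{2}\Sigma\right)\Sigma^{-1}.
\]

We need two facts about the normal density. Since $\tau^{d}p_{\tau}(\theta)$ is
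nondecreasing in $\tau$,
\begin{equation}
\tau^{d}\,\E_{2\tau}[\cL(\Theta)]\le\tau_{0}^{d}\,\E_{\tau_{0}}[\cL(\Theta)]<\infty .
\label{eq:monotone}
\end{equation}
Moreover, for fixed integers $k,r\ge0$,
\begin{equation}
\|\theta\|^{k}\,\|\nabla^{r}p_{\tau}(x-\theta)\|\le C\,\tau^{k-r}\,p_{2\tau}(\theta)
\qquad\text{for all }\theta\in\R^{d}\text{ and }\|x\|\le\tau .
\label{eq:kernel}
\end{equation}
Indeed, scaling reduces Eq.~\eqref{eq:kernel} to the case $\tau=1$. There, the
left side divided by $p_{2}(\theta)$ is at most
$C(1+\|\theta\|)^{k+r}\exp(C\|\theta\|-\frac{3}{8}\theta^{T}\Sigma^{-1}\theta)$,
which is bounded.

Now take $\ts=0$, and call $\cZ=\cL*p_{\tau}$ the smoothed likelihood. By
Eq.~\eqref{eq:kernel} with $k=0$ and dominated convergence, $f*p_{\tau}$ may be
differentiated under the integral sign near $0$ whenever
$\int|f|\,p_{2\tau}<\infty$. By Eq.~\eqref{eq:monotone}, this covers $f=\cL$.
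Put $\Lambda=\tau^{-2}\Sigma^{-1}$. At $x=0$, the gradient of
$x\mapsto p_{\tau}(x-\theta)$ is $\Lambda\theta\,p_{\tau}(\theta)$ and its
Hessian is $(\Lambda\theta\theta^{T}\Lambda-\Lambda)\,p_{\tau}(\theta)$. The
posterior density being $\cL\,p_{\tau}/\cZ(0)$, we get
\[
\frac{\nabla\cZ(0)}{\cZ(0)}=\Lambda\,\Ep[\Theta],\qquad
\frac{\nabla^{2}\cZ(0)}{\cZ(0)}=\Lambda\,\Ep[\Theta\Theta^{T}]\,\Lambda-\Lambda .
\]
Substituting these in the identities
\begin{equation}
\nabla\log f=\frac{\nabla f}{f},\qquad
\nabla^{2}\log f=\frac{\nabla^{2}f}{f}-\frac{\nabla f\,\nabla f^{T}}{f^{2}}
\label{eq:log}
\end{equation}
gives $\nabla\log\cZ(0)=\Lambda\,\Ep[\Theta]$ and
$\nabla^{2}\log\cZ(0)=\Lambda\,\Vp[\Theta]\,\Lambda-\Lambda$. We have proved
the following.

\begin{lem}\label{lem:tweedie}
Under \textbf{H1-H2}, $S_{\tau}^{(r)}(\ts)=\nabla^{r}\log\cZ(\ts)$ for $r=1,2$.
\end{lem}

The case $r=1$ is Tweedie's formula \cite{Robbins,Efron}, and the case $r=2$ is
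usually attributed to Hatsell and Nolte \cite{HN}. Both are classically stated
with the roles of the prior and the likelihood exchanged. In the present form,
the first is used for gradient-free optimization in \cite{ACFG}, and both
appear in \cite[Eqs.~(2)--(3)]{HT}.

\subsection{The smoothed likelihood under a shrinking prior}

The last assumption is local.
\begin{itemize}
\item \textbf{H3}. On some neighborhood of $\ts$, the function $\cL$ is
positive and six times continuously differentiable.
\end{itemize}
On that neighborhood we define the scalar function
\begin{equation}
\cG=\frac{1}{2}\sum_{i=1}^{d}\sum_{j=1}^{d}
\left(\nabla_{ij}^{2}\ell+\nabla_{i}\ell\,\nabla_{j}\ell\right)\Sigma_{ij}.
\label{eq:G}
\end{equation}
To the accuracy we need, smoothing multiplies the likelihood by $1+\tau^{2}\cG$.

\begin{lem}\label{lem:smoothing}
Under \textbf{H1-H2-H3}, for $r=0,1,2$,
\[
\nabla^{r}\cZ(\ts)=\nabla^{r}\bigl\{\cL\,(1+\tau^{2}\cG)\bigr\}(\ts)+\cO(\tau^{4}).
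\]
\end{lem}

Section \ref{app:smoothing} proves this by replacing $\cL$, on the whole of
$\R^{d}$, with its Taylor polynomial at $\ts$.

\subsection{Expansions of the score and Hessian estimators}

Taking logarithms in Lemma \ref{lem:smoothing}, and reading the result through
Lemma \ref{lem:tweedie}, gives both expansions at once.

\begin{thm}\label{thm:main}
Under \textbf{H1-H2-H3},
\begin{align}
S_{\tau}^{(1)}(\ts) & =\nabla\ell(\ts)+\tau^{2}\mathcal{E}(\ts)+\cO(\tau^{4}),
\label{eq:score}\\
S_{\tau}^{(2)}(\ts) & =\nabla^{2}\ell(\ts)+\tau^{2}\mathcal{F}(\ts)+\cO(\tau^{4}),
\label{eq:hessian}
\end{align}
where $\mathcal{E}=\nabla\cG$ and $\mathcal{F}=\nabla^{2}\cG$. Explicitly,
\begin{align}
\mathcal{E}_{k} & =\frac{1}{2}\sum_{i=1}^{d}\sum_{j=1}^{d}
\left(\nabla_{ijk}^{3}\ell+2\,\nabla_{ik}^{2}\ell\,\nabla_{j}\ell\right)\Sigma_{ij},
\label{eq:E}\\
\mathcal{F}_{kl} & =\frac{1}{2}\sum_{i=1}^{d}\sum_{j=1}^{d}
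\left(\nabla_{ijkl}^{4}\ell+2\,\nabla_{ikl}^{3}\ell\,\nabla_{j}\ell
+2\,\nabla_{ik}^{2}\ell\,\nabla_{jl}^{2}\ell\right)\Sigma_{ij}.
\label{eq:F}
\end{align}
\end{thm}

See Section \ref{app:main} for the proof. The assumptions A1--A3 of
\cite[Theorem 1]{DJR} imply ours. Their A1 is \textbf{H1}. Their A2 requires in
particular that every $\nabla_{ij}^{2}\ell$ be four times continuously
differentiable on $\R^{d}$, so that $\cL=e^{\ell}$ satisfies \textbf{H3}. Their
A3 contains the integrability condition of \textbf{H2}, along with conditions
on the derivatives of $\ell$ that we do not need.

Apart from \cite{DJR}, the closest result we know is due to Hansen and Tong
\cite[Theorem 1]{HT}. They also work from Tweedie's formula, and obtain an
expansion of the posterior mean equivalent to Eq.~\eqref{eq:score}, assuming
that $\cL$ and its derivatives up to order five obey growth bounds on all of
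$\R^{d}$. Goyal and Yadav \cite{GY} expand other posterior functionals under
local smoothness, by means of the heat flow and a localization step.

Several ideas in our argument are borrowed. Differentiating the kernel while
expanding the function is the usual way to compute the bias of kernel
estimators of a density and its derivatives; see \cite[Lemma 2.2 and Section
2.3]{SZD}, where the derivatives are globally bounded. Controlling the tails by
comparison with the prior of scale $\tau_{0}$ comes from
\cite[Section A.1]{DJR}. Finally, $\cZ$ solves a heat equation in the time
variable $\tau^{2}$, and Eq.~\eqref{eq:G} is the right side of the equation that
the Cole--Hopf transformation gives for its logarithm \cite[Chapter 4]{Evans}.

\begin{rem}
The proof does not depend on the order of the derivative. Let $r\ge1$, assume
$r+4$ derivatives in \textbf{H3}, and use the Taylor polynomial of degree $r+3$
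in Section \ref{app:smoothing}. The polynomial $Q$ there may now involve
$\tau^{2}$, the exponent $6$ becomes $r+4$, and the same steps give
\[
\nabla^{r}\log\cZ(\ts)=\nabla^{r}\ell(\ts)+\tau^{2}\nabla^{r}\cG(\ts)+\cO(\tau^{4}).
\]
In particular, five derivatives near $\ts$ suffice for Eq.~\eqref{eq:score}.
\end{rem}

\begin{rem}
Five derivatives do not suffice for Eq.~\eqref{eq:hessian}. Take $d=1$,
$\Sigma=1$, $\ts=0$ and $\cL(\theta)=1+|\theta|^{a}$ with $5<a<6$, so that
$\nabla^{2}\ell(0)=\mathcal{F}(0)=0$. If $\xi$ is standard normal and
$m=\E|\xi|^{a}$, then $\E|\xi|^{a+2}=(a+1)m$. Hence
$S_{\tau}^{(2)}(0)=am\tau^{a-2}/(1+m\tau^{a})$, which is not $\cO(\tau^{4})$.
\end{rem}

\section{The leading bias of the observed information estimator}
\label{sec:coefficient}

Eq.~\eqref{eq:E} is identical to \cite[Eq.~(10)]{DJR}. The matrix printed in
\cite[Eq.~(11)]{DJR}, on the other hand, equals
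\begin{equation}
\mathcal{F}(\ts)-vg^{T}-gv^{T},\qquad\text{where }g=\nabla\ell(\ts)
\text{ and }v=\nabla^{2}\ell(\ts)\,\Sigma\,g .
\label{eq:printed}
\end{equation}
The coefficient of $\tau^{2}$ in an expansion is unique, so the printed formula
holds exactly when $v=0$, for instance at a stationary point of $\ell$. The
discrepancy affects the constant and leaves the order of the bias unchanged. It
can be checked without Theorem \ref{thm:main}.

\begin{example}
Take $d=1$, $\Sigma=1$ and $\ell(\theta)=-\theta^{2}/2$. This is a case of
\cite[Example 1]{DJR}, and it meets their assumptions A1--A3. The posterior is
normal with mean $\ts/(1+\tau^{2})$ and variance $\tau^{2}/(1+\tau^{2})$, so
\[
S_{\tau}^{(1)}(\ts)=\frac{-\ts}{1+\tau^{2}}=-\ts+\tau^{2}\ts+\cO(\tau^{4}),\qquad
S_{\tau}^{(2)}(\ts)=\frac{-1}{1+\tau^{2}}=-1+\tau^{2}+\cO(\tau^{4}).
\]
Here $\cG(\theta)=(\theta^{2}-1)/2$, which gives the correct values
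$\mathcal{E}(\ts)=\ts$ and $\mathcal{F}(\ts)=1$. Eq.~\eqref{eq:printed} gives
$1+2(\ts)^{2}$ instead.
\end{example}

\section{Discussion}

Stein's lemma moves derivatives from the prior onto the likelihood. One must
then either assume that these derivatives are integrable or cut the likelihood
off, and expand each of the resulting integrals. Leaving the derivatives on the
normal density avoids these steps. It costs a factor $\tau^{-2}$, which a
Taylor remainder of order six absorbs. Working with $\log\cZ$ also removes the
need to track cancellations between posterior moments: both coefficients come
from differentiating Eq.~\eqref{eq:G}.

\appendix

\section{Proofs of the expansions}

\subsection{The smoothed likelihood under a shrinking prior
(Lemma \ref{lem:smoothing})}\label{app:smoothing}

\begin{proof}[Proof of Lemma \ref{lem:smoothing}]
Take $\ts=0$ and $r\le2$. Write $\cL=P+R$, where $P$ is the Taylor polynomial of
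degree five of $\cL$ at $0$. Let
$\cA=\frac{1}{2}\sum_{i,j}\Sigma_{ij}\nabla_{ij}^{2}$, so that
$\cA\cL=\cL\,\cG$ near $0$.

For $\xi\sim\mathcal{N}(0,\Sigma)$, expand $P(x+\tau\xi)$ in powers of $\tau$.
The odd powers have mean zero, so
\[
(P*p_{\tau})(x)=\E[P(x+\tau\xi)]=P(x)+\tau^{2}\cA P(x)+\tau^{4}Q(x)
\]
for a polynomial $Q$ that does not depend on $\tau$. Since $P$ and $\cL$ have the
same derivatives at $0$ up to order $r+2$,
\[
\nabla^{r}(P*p_{\tau})(0)=\nabla^{r}\bigl\{\cL\,(1+\tau^{2}\cG)\bigr\}(0)+\cO(\tau^{4}).
\]

The remainder satisfies
\[
|R(\theta)|\le C\|\theta\|^{6}+C\|\theta\|^{6+d}\,\cL(\theta)
\qquad\text{for all }\theta\in\R^{d}.
\]
On a small ball around $0$ this is Taylor's theorem. Outside the ball it follows
from $|R|\le|P|+\cL$, because $\|\theta\|$ is bounded below. Differentiating
under the integral sign, and using Eq.~\eqref{eq:kernel} with $k=6$ and
$k=6+d$, we obtain
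\[
\|\nabla^{r}(R*p_{\tau})(0)\|
\le\int|R(\theta)|\,\|\nabla^{r}p_{\tau}(-\theta)\|\,d\theta
\le C\tau^{6-r}\left(1+\tau^{d}\,\E_{2\tau}[\cL(\Theta)]\right).
\]
By Eq.~\eqref{eq:monotone} this is $\cO(\tau^{4})$. As
$\cZ=P*p_{\tau}+R*p_{\tau}$, the lemma follows.
\end{proof}

\subsection{Bias of the shift estimators (Theorem \ref{thm:main})}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Eq.~\eqref{eq:log}, $\nabla\log f$ and $\nabla^{2}\log f$ are locally
Lipschitz functions of the triple $(f,\nabla f,\nabla^{2}f)$ where $f>0$. At
$\ts$, the triples of $\cZ$ and of $\cL\,(1+\tau^{2}\cG)$ differ by
$\cO(\tau^{4})$, by Lemma \ref{lem:smoothing}. Both tend to the triple of $\cL$,
and $\cL(\ts)>0$. Hence, by Lemma \ref{lem:tweedie}, for $r=1,2$,
\begin{align*}
S_{\tau}^{(r)}(\ts)=\nabla^{r}\log\cZ(\ts)
 & =\nabla^{r}\bigl\{\ell+\log(1+\tau^{2}\cG)\bigr\}(\ts)+\cO(\tau^{4})\\
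 & =\nabla^{r}\ell(\ts)+\tau^{2}\nabla^{r}\cG(\ts)+\cO(\tau^{4}),
\end{align*}
where the last step is Eq.~\eqref{eq:log} with $f=1+\tau^{2}\cG$. Differentiating
Eq.~\eqref{eq:G} and using the symmetry of $\Sigma$ gives Eq.~\eqref{eq:E}.
Differentiating once more gives Eq.~\eqref{eq:F}.
\end{proof}

\end{document}
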